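# Thompson Sampling with Many Arms is a UCB Policy: Sampling Rates, Regret and the Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalvit and Zeevi (2021) showed that UCB divides its pulls between two arms in an asymptotically deterministic way, whereas Thompson Sampling need not. We prove that this distinction disappears when many arms compete. For Thompson Sampling with Beta or Gaussian priors, we give a fixed-point equation that predicts the pull counts. The error bound has optimal order and is uniform in the number of arms $K$, the horizon $n$ and the gaps. The counts of arms with small shares agree with those of a deterministic UCB policy run on the same rewards, even at the scale of their Gaussian fluctuations. We deduce a necessary and sufficient condition for "incomplete learning" and a first-order regret formula that covers both the logarithmic and the worst-case regimes. As $K\to\infty$ with $n\gg K\log K$, the worst-case regret of Beta–Bernoulli Thompson Sampling is $(1+o(1))\sqrt{Kn\log K/2}$.

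## 1 Introduction

**Background and motivation.** Regret bounds say little about how a bandit algorithm allocates its pulls when gaps are small. Kalvit and Zeevi (2021) determined this allocation for two-armed UCB with exploration coefficient $\rho$. If the gap is $\sqrt{\theta\log n/n}$, the share of the better arm converges to the root $\lambda$ of
$$\frac1{\sqrt{1-\lambda}}-\frac1{\sqrt\lambda}=\sqrt{\frac\theta\rho}.\tag{1}$$
This gave them the constant in the worst-case regret of UCB. They also showed that Thompson Sampling can split its pulls between identical arms in a random proportion, a form of *incomplete learning*. They left its sampling rates and normalized minimax regret as open problems. We answer both questions in the many-armed regime.

**An illustrative example.** Give $K/2$ Bernoulli arms the mean $q\in(0,1)$ and the others the mean $q+\Delta$, where $\Delta=\sqrt{\theta K\log K/(2n)}\to0$. Our results imply that, as $K\to\infty$, the share Thompson Sampling gives to the better half converges in probability. The limit is the root of (1) with $\rho=2q(1-q)$. The reason is that an arm must beat about $K$ competing draws, so it is played only when its own draw lies near the upper $1/K$-quantile of its posterior. That quantile acts as an upper confidence bound.

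**Previous work.** Khamaru and Zhang (2024) and Han, Khamaru and Zhang (2024) extended the theory of UCB to growing $K$. The latter paper includes a regret formula for general gaps.

For Thompson Sampling, sharp results keep $K$ fixed. On a fixed instance, Fan and Glynn (2022) proved laws of large numbers and central limit theorems for suboptimal arms; see also arXiv:2612.47415 for Beta priors. Han (2026) described the random split between tied optimal arms. Kuang and Wager (2024) and Fan and Glynn (2021) obtained diffusion limits for gaps of order $n^{-1/2}$. Halder, Pan and Khamaru (2025) and Yan and Zhong (2026) make the allocation deterministic by modifying the algorithm.

In the worst case, Agrawal and Goyal (2017) proved regret $O(\sqrt{Kn\log n})$ for Beta priors and $\Theta(\sqrt{Kn\log K})$ for Gaussian priors. Jin et al. (2022) improved the former to $O(\sqrt{Kn\log K})$. We know of no earlier sharp constant for either version, and no matching lower bound for Beta priors. Kaufmann, Korda and Munos (2012) and Russo and Van Roy (2014) use confidence bounds to bound the regret of Thompson Sampling from above, without identifying its allocation.

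**Contributions.** Theorem 1 determines the pull counts of Thompson Sampling to second order and matches them with those of a UCB policy. Theorem 2 characterizes incomplete learning. Theorem 3 gives the regret to first order, uniformly over instances, and Theorem 4 gives the minimax constant.

**Organization of the paper.** Section 2 sets up the model, Section 3 states and discusses the results, and Section 4 lists open problems. All proofs are in the appendices.

## 2 The model and notation

**Notation.** The positive constants $c,C$ may change from line to line. They depend only on the parameters $v,\kappa,A$ introduced below, and never on $K$, $n$ or the means. We write $a\asymp b$ if $cb\le a\le Cb$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

**The model.** There are $K\ge2$ arms. Arm $j$ has an i.i.d. reward *tape* $X_{j,1},X_{j,2},\dots$ with mean $\mu_j\in[0,1]$, and the tapes are independent. Put $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Let $N_j(t)$ count the pulls of arm $j$ through round $t$. We write $N_j=N_j(n)$ and define the regret as $R_n=\sum_j\Delta_jN_j$.

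In round $t$, arm $j$ awaits its pull number $r_j(t)=N_j(t-1)+1$. Set
$$\hat\mu_{j,r}=(X_{j,1}+\dots+X_{j,r-1})/r .$$
We treat two versions together.

- *Beta version.* Rewards are Bernoulli, $d(u,y)$ is the Bernoulli Kullback–Leibler divergence, and $v=1/4$.
- *Gaussian version.* For a fixed $v>0$, rewards satisfy $\mathbb E e^{s(X_{j,1}-\mu_j)}\le e^{vs^2/2}$ for all real $s$, and $d(u,y)=(y-u)^2/(2v)$.

The Gaussian version includes $\mathcal N(\mu_j,v)$ rewards, and all $[0,1]$-valued rewards if $v\ge1/4$. Both algorithms below give each arm a *score*, computed with $r=r_j(t)$, and play an arm with the highest score.

**Algorithm 1 (Thompson Sampling).** Scores are drawn independently from $\mathrm{Beta}(r\hat\mu_{j,r}+1,\ r-r\hat\mu_{j,r})$ in the Beta version, and from $\mathcal N(\hat\mu_{j,r},v/r)$ in the Gaussian version.

**Algorithm 2 (UCB, in the style of Lai (1987)).** The score is the solution $y\ge\hat\mu_{j,r}$ of $r\,d(\hat\mu_{j,r},y)=\log(n/r)$.

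**The balance equations.** Define a level $M>\mu^*$ and shares $\lambda_j\in(0,1)$ by
$$n\lambda_j\,d(\mu_j,M)=\log\frac1{\lambda_j}\quad(1\le j\le K),\qquad\sum_j\lambda_j=1.\tag{2}$$
For a given $M$, the first equation determines $\lambda_j$. The sum of these values decreases strictly in $M$, from above $1$ to $0$. Hence (2) has a unique solution, provided $\mu^*<1$ in the Beta version. Put
$$n_j=n\lambda_j,\qquad \ell_j=\log(1/\lambda_j),\qquad R_n^*=\sum_j\Delta_jn_j.$$

Fix $\kappa\in(0,1/2)$. An instance is *admissible* if $\min_j\mu_j\ge\kappa$ and $M\le1-\kappa$ in the Beta version, or if $M\le1/\kappa$ in the Gaussian version. The largest share is at least $1/K$, so
$$d(\mu^*,M)\le K\log K/n.\tag{3}$$
In particular, all instances with means in $[\kappa,1-2\kappa]$ and $n\ge CK\log K$ are admissible, whatever their gaps.

For $A\ge1$, call arm $i$ *$A$-regular* if
$$\sum_j\lambda_j\mathbf 1\{\lambda_j\ge\lambda_i/A\}\ge1/A.$$
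The arms that are not $A$-regular have total share below $1/A$. If some arm has share at least $1/A$, then every arm is $A$-regular.

## 3 Main results

### 3.1 Asymptotics of arm-sampling rates

Let $\gamma_i=-\partial_u\log d(u,M)|_{u=\mu_i}$, which equals $2/(M-\mu_i)$ in the Gaussian version. Define
$$\tilde n_i=n_i+\gamma_i\sum_{s\le n_i}(X_{i,s}-\mu_i).$$

**Theorem 1 (Arm-sampling rates under Thompson Sampling).** *On every admissible instance, every $A$-regular arm $i$ satisfies the following.*

*(I) Under Algorithm 1,*
$$\mathbb E\left|\frac{N_i}{n\lambda_i}-1\right|\le\frac C{\sqrt{\log(1/\lambda_i)}}.$$

*(II) Under each of Algorithms 1 and 2,*
$$\mathbb E\min\left\{1,\frac{|N_i-\tilde n_i|}{n_i}\right\}\le C\ell_i^{-2/3}.$$

**Discussion and intuition.** The accuracy of the prediction for a regular arm is governed by its share. The share may be small because the arm is inferior or because it has many equals. For $K$ identical arms, part (I) gives $\mathbb E|KN_i/n-1|\le C/\sqrt{\log K}$ at every admissible horizon. Since $\tilde n_i$ depends only on the tape of arm $i$, part (II) shows that the posterior draws do not contribute to the leading fluctuation.

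**Corollary 1 (Equivalence with UCB, and inference).** *Consider a sequence of admissible instances and $A$-regular arms $i$ with $\lambda_i\to0$ and reward variances $\sigma_i^2$ bounded away from zero. Put $s_i=\gamma_i\sigma_i\sqrt{n_i}$, which has order $n_i/\sqrt{\ell_i}$. If both algorithms run on the same tapes, then*
$$\frac{N_i^{\rm TS}-n_i}{s_i}\Rightarrow\mathcal N(0,1),\qquad\frac{N_i^{\rm TS}-N_i^{\rm UCB}}{s_i}\xrightarrow{p}0.$$
*Under Algorithm 1, the final sample mean $\bar X_i$ satisfies $\sqrt{N_i}(\bar X_i-\mu_i)/\sigma_i\Rightarrow\mathcal N(0,1)$.*

In particular, the rate in Theorem 1(I) cannot be improved.

**Proof sketch.** Against a fixed level $y$, an arm's score exceeds $y$ often until its count reaches a first-passage time $\tau_j(y)$ of its tape, and rarely afterwards. For $y$ slightly above $M$, these times sum to less than $n$. Many rounds then have no score above $y$, which forces $N_i$ up to $\tau_i(y)$. For $y$ slightly below $M$, either the best arm or the crowd of unfinished arms keeps the winning score above $y$, which stops $N_i$ near $\tau_i(y)$. Describing counts by first passage through a common level is a familiar device for UCB (Han, Khamaru and Zhang, 2024). The work here is to show that randomized scores also generate such a level.

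**Theorem 2 (When learning is complete).** *Run Algorithm 1 on a sequence of admissible instances with $n\to\infty$, and let $\lambda_{(2)}$ be the second-largest share.*

*(I) If $\lambda_{(2)}\to0$, then $\mathbb E\sum_j|N_j/n-\lambda_j|\to0$.*

*(II) Suppose that the means lie in $[\kappa,1-\kappa]$, and that rewards are Bernoulli or are Gaussian with a fixed positive variance. If $\liminf\lambda_{(2)}>0$, then no deterministic vectors $\pi$ satisfy $\mathbb E\sum_j|N_j/n-\pi_j|\to0$.*

**Discussion.** Incomplete learning occurs exactly when at least two arms each have a non-vanishing predicted share. In the example of Section 1, we have $\ell_j\sim\log K$ and $d(\mu_j,M)\sim(M-\mu_j)^2/(2q(1-q))$. Solving (2) for $M-\mu_j$ in each half and subtracting gives (1).

**Remark 1.** The Beta version needs some restriction near mean $1$. When all rewards equal $1$, Algorithm 1 is a Pólya urn, as Kalvit and Zeevi (2021) found for two arms. With $K$ arms, $KN_1/n$ then has an exponential limit as $n\to\infty$ and then $K\to\infty$.

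### 3.2 From sampling rates to regret

**Theorem 3 (Regret to first order).** *For every $\epsilon>0$ there are $\alpha,C_\epsilon>0$, depending only on $\epsilon,v,\kappa$, such that Algorithm 1 satisfies*
$$\mathbb E|R_n-R_n^*|\le\epsilon R_n^*+C_\epsilon\sqrt n$$
*on every admissible instance. The last term can be omitted if every suboptimal arm has $\lambda_j\le\alpha$.*

On a fixed instance, $R_n^*\sim\sum_{\Delta_j>0}\Delta_j\log n/d(\mu_j,\mu^*)$, so the classical logarithmic asymptotics are a special case. The formula also applies long before that regime begins, which is where the worst case lies.

**Theorem 4 (Minimax regret of Thompson Sampling).** *Let $K\to\infty$ and $n/(K\log K)\to\infty$, and put $\Delta_0=\sqrt{2vK\log K/n}$. Under Algorithm 1 the following hold.*

*(I) With the supremum taken over all instances with means in $[0,1]$, admissible or not,*
$$\sup\mathbb ER_n\sim\sqrt{2vKn\log K}.$$

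*(II) Fix $\theta>0$. If $\mu_1=\frac12+\sqrt\theta\,\Delta_0$ and all other means equal $\frac12$, then in $L^1$,*
$$\frac{N_1}n\to\Big(1-\frac1\theta\Big)_+,\qquad\frac{R_n}{\sqrt{2vKn\log K}}\to\min\Big\{\sqrt\theta,\frac1{\sqrt\theta}\Big\}.$$

**Discussion.** Part (II) is a sharp transition: the best arm receives a vanishing share up to $\theta=1$, and a positive share beyond it. The worst case occurs at the transition. Regret measured with realized rewards differs from $R_n$ by a martingale of variance at most $vn$, so it has the same limit.

## 4 Concluding remarks and open problems

For regular arms with small shares, Thompson Sampling acts as UCB with exploration function $\log(n/N_j)$. Its own randomness matters at first order only when a few arms share a substantial part of the budget. The convergence is logarithmically slow, necessarily so by Corollary 1, and we have not optimized the constants.

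Our results do not determine the minimax constant for a fixed $K$. Theorems 1–3 also exclude Bernoulli means approaching $0$ or $1$. It would be interesting to describe the crossover from (2) to the urn of Remark 1, and to find a counterpart of (2) for correlated arms.

## Appendix A. Auxiliary results

Let $G_{j,r}(y)$ be the probability, given the tapes, that the score of arm $j$ exceeds $y$ while it awaits pull $r$. Under Algorithm 2 this is $0$ or $1$. A round is *$y$-low* if all scores are at most $y$, and $H(y)$ denotes the number of $y$-low rounds.

Define the signed root $D(u,y)=\operatorname{sign}(y-u)\sqrt{d(u,y)}$. Suppressing the arm index, put
$$T_r^+=\sqrt r\,D(\hat\mu_r,y),\qquad T_r^-=\sqrt r\,D(\hat\mu_r+1/r,y),\qquad Y_s=\sum_{k\le s}(X_k-\mu).$$

**Posterior tails.** Zubkov and Serov (2013) prove that, for integers $0\le k<r$ and $y\in(0,1)$,
$$\bar\Phi\big(\sqrt{2r}D(\tfrac kr,y)\big)\le\mathbb P(\mathrm{Bin}(r,y)\le k)\le\bar\Phi\big(\sqrt{2r}D(\tfrac{k+1}r,y)\big).$$
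The middle term equals $\mathbb P(\mathrm{Beta}(k+1,r-k)>y)$. Hence under Algorithm 1,
$$\bar\Phi(\sqrt2\,T_r^+)\le G_r(y)\le\bar\Phi(\sqrt2\,T_r^-).\tag{4}$$
In the Gaussian version, (4) holds with equality on the left. Under Algorithm 2, the score exceeds $y$ exactly when $T_r^+<\sqrt{\log(n/r)}$.

**The signed root.** We have $\partial_yD\ge c$ everywhere. In the Beta version this follows from
$$\partial_yD=\frac{|y-u|}{2y(1-y)\sqrt{d(u,y)}},\qquad d(u,y)\le\frac{(y-u)^2}{y(1-y)}.$$

On an admissible instance, call $y$ *in range* for an arm if $\mu<y\le1-\kappa/2$ in the Beta version, or $\mu<y\le2/\kappa$ in the Gaussian version. By Taylor's formula, $d(u,y)/(y-u)^2$ is smooth and positive in the interior of its domain. So for $y$ in range, $D$ and its first two derivatives are bounded in a fixed neighbourhood of $(\mu,y)$.

It follows that $|D(u,y)-D(\mu,y)|\le C|u-\mu|$ for all $u$. For distant $u$, this holds because $D(\cdot,y)$ is bounded in the Beta version and linear in the Gaussian version. Consequently,
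$$|T_r^\pm-\sqrt r\,D(\mu,y)|\le\xi_r:=C\big(1+|Y_{r-1}|/\sqrt r\big).\tag{5}$$
The sub-Gaussian maximal inequality and an integral comparison give, for $m>0$, $L\ge1$ and $0<\delta\le C$,
$$\mathbb P\Big(\max_{m\le r\le2m}\xi_r\ge z\Big)\le Ce^{-cz^2},\qquad\sum_{r>L/\delta^2}e^{-c(\delta\sqrt r-\sqrt L)^2}\le\frac{C\sqrt L}{\delta^2}.\tag{6}$$

**Shares at a general level.** Let $p(a)\in(0,1]$ solve $\log(1/p)=pa^2$. With $l=\log(1/p)$, the derivative of $\log p$ with respect to $\log a$ is $-2l/(1+l)$. Thus, for $b\ge a>0$,
$$p(b)\ge(a/b)^2p(a),\qquad\text{and}\qquad p(b)\le(a/b)p(a)\ \text{ if }p(a)\le1/e.\tag{7}$$
For $y\ge\mu_j$, define
$$\delta_j(y)=D(\mu_j,y),\quad\lambda_j(y)=p(\sqrt n\,\delta_j(y)),\quad x_j(y)=n\lambda_j(y),\quad\ell_j(y)=-\log\lambda_j(y).$$
Then $x_j(y)\delta_j(y)^2=\ell_j(y)$, so $x_j(y)\ge c\,\ell_j(y)$ for $y$ in range. For such $y$, also set
$$\varepsilon_j(y)=\ell_j(y)^{-0.7},\qquad\tilde x_j(y)=x_j(y)-\frac{2\,\partial_uD(\mu_j,y)}{\delta_j(y)}\,Y_{j,\lfloor x_j(y)\rfloor}.$$
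At the level $M$ we have $x_j(M)=n_j$ and $\tilde x_j(M)=\tilde n_j$.

The next four lemmas are proved in Appendix F. The first is the waiting-time argument of Agrawal and Goyal (2017).

**Lemma 1 (Waiting).** *Fix an arm $j$ and a set $\mathcal R$ of pull numbers determined by the tapes. Under either algorithm, given the tapes, the expected number of $y$-low rounds with $r_j(t)\in\mathcal R$ is at most $\sum_{r\in\mathcal R}(1/G_{j,r}(y)-1)$.*

**Lemma 2 (Levels below the best mean).** *Let $0<y<\mu^*$, $h=\mu^*-y$ and $L\ge1$.*

*(a) Under Algorithm 1, on any instance, there is an event $E$ with $\mathbb P(E^c)\le Ce^{-L}$ and $\mathbb E[H(y)\mathbf 1_E]\le C\sqrt L/h^2$.*

*(b) Under Algorithm 2, on an admissible instance, $\mathbb P(H(y)>0)\le C/(h\sqrt n)$.*

**Lemma 3 (One arm against a fixed level).** *Fix an arm of an admissible instance and a level $y$ in range, and write $x,\tilde x,\lambda,\ell,\varepsilon$ for the quantities above. If $\ell\ge C$, there is a variable $\tau\in[0,2x]$, determined by that arm's tape, with the following properties under either algorithm.*

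*(a) $\mathbb E|\tau-\tilde x|\le C\varepsilon x$ and $\mathbb P(\tau<x/2)\le\ell^{-3}$.*

*(b) The expected number of the arm's pulls that have number $r>\tau+2\varepsilon x$ and are won with a score above $y$ is at most $Cx/\ell^2$.*

*(c) For $r\le\tau$, we have $G_r(y)\ge\lambda\ell^3$ if $r\ge\lambda x$, and $G_r(y)\ge\sqrt{r/x}$ if $r<\lambda x$.*

**Lemma 4 (A bound without admissibility).** *Under Algorithm 1, on any instance, if $L=\log(n\Delta_j^2/(2v))\ge C$, then*
$$\mathbb EN_j\le\frac{2v}{\Delta_j^2}\big(L+CL^{5/6}\big).$$

## Appendix B. Proof of Theorem 1 and Corollary 1

Write $\ell=\ell_i$, $g=M-\mu_i$ and $\eta=\ell^{-2/3}$. Then $g^2\asymp\ell/n_i$ and $n_i\ge c\ell$. Since $|N_i-n_i|\le e^\ell n_i$, we may assume that $\ell$ exceeds any given constant. Each step applies to both algorithms unless stated otherwise.

### B.1 Perturbing the level

Suppose $|y-M|\le2\eta g$. Then $\delta_i(y)/\delta_i(M)$ and $x_i(y)/n_i$ are both $1+O(\eta)$. The coefficient of $Y$ in $\tilde x_i(y)$ differs from that in $\tilde n_i$ by $O(\eta/g)$, and the two sums differ by $O(\eta n_i)$ terms. Therefore
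$$\mathbb E|\tilde x_i(y)-\tilde n_i|\le C\eta n_i+C\sqrt{\eta n_i}/g\le C\eta n_i.$$
With Lemma 3(a), this gives
$$\mathbb E|\tau_i(y)-\tilde n_i|+2\varepsilon_i(y)x_i(y)\le C\eta n_i.\tag{8}$$

Suppose in addition that $y\ge\mu^*+\eta g/2$. Then $\delta_j(y)\ge c\eta\,\delta_i(M)$ for every $j$, so (7) gives
$$\lambda_j(y)\le C\eta^{-2}e^{-\ell},\qquad\ell_j(y)\ge\ell/2,\qquad\varepsilon_j(y)\le C\ell^{-0.7}=o(\eta).\tag{9}$$
The variables $\tau_j(y)\in[0,2x_j(y)]$ are independent, and $\mathbb E\tilde x_j(y)=x_j(y)$. For any set $J$ with $\sum_J\lambda_j(y)\le3$, Lemma 3(a), (9) and Hoeffding's inequality yield
$$\mathbb P\Big(\Big|\sum_{j\in J}(\tau_j(y)-x_j(y))\Big|>C\ell^{-0.7}n\Big)\le2\exp(-c\ell^{-1.4}\eta^2e^\ell)\le e^{-2\ell}.\tag{10}$$

We next use regularity. By (7), every arm with $\lambda_j\ge\lambda_i/A$ has $\delta_j(M)\le A\delta_i(M)$. Moving the level by at least $\eta g/2$, while staying above $\mu^*$, therefore changes its $\delta_j$ by a relative amount of at least $c\eta$. Its share then also changes by a relative amount of at least $c\eta$. This follows from (7) if $\lambda_j\le1/e$, and from (9) otherwise.

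These arms have total share at least $1/A$, and all other shares move in the same direction. Hence
$$\sum_j\lambda_j(M+\eta g)\le1-c\eta,\tag{11}$$
$$\sum_j\lambda_j(M-\eta g/2)\ge1+c\eta\qquad\text{if }\mu^*<M-\eta g.\tag{12}$$

### B.2 The lower bound

Take $y=M+\eta g$ and evaluate all quantities at $y$. Every round that is not $y$-low is won with a score above $y$. By Lemma 3(b),
$$H(y)\ge n-\sum_j(\tau_j+2\varepsilon_jx_j)-W,\qquad\text{where } W\ge0,\quad\mathbb EW\le Cn/\ell^2.$$
By (9)–(11) and Markov's inequality, $H(y)\ge c\eta n$ with probability at least $1-C/\ell$.

If $N_i+1\le\tau_i$, then $r_i(t)\le\tau_i$ in every round. Lemmas 1 and 3(c) give
$$\mathbb E\big[H(y)\mathbf 1\{N_i+1\le\tau_i\}\big]\le2n/\ell^3+2x_i(y)\sqrt{\lambda_i(y)}\le Cn/\ell^3.$$
Thus $\mathbb P(N_i+1\le\tau_i)\le C/\ell$. Since $\tau_i\le2n_i$, (8) implies
$$\mathbb E(\tilde n_i-N_i)_+\le C\eta n_i.\tag{13}$$

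### B.3 The upper bound when $\mu^*<M-\eta g$

Take $y=M-\eta g/2$ and evaluate $\lambda_j,x_j,\tau_j$ at $y$. By (12), there is a set $J$ with $1+c\eta\le\sum_J\lambda_j\le3$. Since $x_j\ge c\ell$, we have $|J|\le Cn/\ell$. So in every round, $\sum_Jr_j(t)\le n+Cn/\ell$.

Outside the event in (10), it follows that in every round the arms of $J$ with $r_j(t)\le\tau_j$ have $\sum\tau_j\ge c\eta n$. Because $\tau_j\le2n\lambda_j$, their total share is at least $2c_1\eta$ for some constant $c_1>0$. Call such an arm *early* if $r_j(t)<\lambda_jx_j$, and *late* otherwise.

If the late arms have total share at least $c_1\eta$, Lemma 3(c) bounds the conditional probability of a $y$-low round by
$$\prod_j\big(1-G_{j,r_j(t)}(y)\big)\le\exp(-c\eta\ell^3)\le e^{-2\ell}.$$
Otherwise, $1\le(c_1\eta)^{-1}\sum_J\lambda_j\mathbf 1\{j\text{ is early}\}$. By Lemmas 1 and 3(c), the expected number of $y$-low rounds in which $j$ is early is at most $2x_j\sqrt{\lambda_j}$. Combining the two cases and using (9),
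$$\mathbb EH(y)\le2ne^{-2\ell}+\frac C\eta\sum_Jn\lambda_j^{5/2}\le Cn\eta^{-4}e^{-3\ell/2}\le Cn_i/\ell.$$

Each pull of arm $i$ is either won above $y$ or made in a $y$-low round. Lemma 3(b) and (8) therefore give
$$\mathbb E(N_i-\tilde n_i)_+\le C\eta n_i.\tag{14}$$

### B.4 The upper bound when $\mu^*\ge M-\eta g$

Put $y_1=M-2\eta g$, so that $\mu^*-y_1\ge\eta g$.

Under Algorithm 2, Lemma 2(b) and $ng^2\asymp\ell e^\ell$ give $\mathbb P(H(y_1)>0)\le1/\ell$. When $H(y_1)=0$, every pull is won above $y_1$. So by Lemma 3(b) and (8), the bound (14) holds with the expectation restricted to that event.

For Algorithm 1, write $\delta=\delta_i(M)$. Put $y_2=M-c_2g$, with the constant $c_2>0$ so small that $\delta_i(y_2)\ge3\delta/4$. We classify the pulls of arm $i$ with number $r>\tau_i(y_1)+2\varepsilon_i(y_1)x_i(y_1)$ by their winning score.

*Scores above $y_1$.* By Lemma 3(b), their expected number is at most $Cn_i/\ell^2$.

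*Scores at most $y_2$.* There are at most $H(y_2)$ of these.

*Scores in $(y_2,y_1]$.* We first discard two sets of pull numbers. By Lemma 3(a), those with $r<n_i/2$ have expected count at most $Cn_i/\ell^3$. By (6), those with $r\ge n_i/2$ and $\xi_r>\delta\sqrt r/4$ have expected count at most $Cn_ie^{-c\ell}$.

For the remaining $r$, (4) and (5) give $G_{i,r}(y_2)\le e^{-\delta^2r/4}\le e^{-\ell/8}$. The conditional probability of such a pull in round $t$ is at most
$$e^{-\ell/8}\prod_{j\ne i}\big(1-G_{j,r_j(t)}(y_1)\big).$$
This is at most $2e^{-\ell/8}$ times the conditional probability that the round is $y_1$-low. Lemma 2(a) with $L=2\ell$ gives $\mathbb EH(y_1)\le C\ell n_i$. The expected number of these pulls is therefore at most $C\ell e^{-\ell/8}n_i$.

Together with (8), the three cases show that
$$(N_i-\tilde n_i)_+\le H(y_2)+W',\qquad\text{where } W'\ge0,\quad\mathbb EW'\le C\eta n_i.\tag{15}$$
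We have $\mu^*-y_2\ge cg$. Applying Lemma 2(a) with $L=2\ell$, and again with $L=\log\ell$, gives
$$\mathbb EH(y_2)\le\frac{Cn_i}{\sqrt\ell},\qquad\mathbb E\min\Big\{1,\frac{H(y_2)}{n_i}\Big\}\le\frac{C\sqrt{\log\ell}}\ell.\tag{16}$$

### B.5 Conclusion

Part (II) follows from (13)–(16). Part (I) follows from the same bounds and $\mathbb E|\tilde n_i-n_i|\le C\sqrt{n_i}/g\le Cn_i/\sqrt\ell$.

For Corollary 1, note that $-\partial_ud(\mu_i,M)\asymp g$, so $\gamma_i\asymp1/g$. By part (II), $N_i-\tilde n_i=o_p(s_i)$ under both algorithms. Lyapunov's central limit theorem applies to $Y_{i,\lfloor n_i\rfloor}$, which proves the two displayed limits. Finally, $N_i/n_i\to1$ in probability, so Kolmogorov's inequality gives $Y_{i,N_i}-Y_{i,\lfloor n_i\rfloor}=o_p(\sqrt{n_i})$. This proves the limit for the sample mean. ∎

## Appendix C. Proof of Theorem 2

**A dichotomy.** Fix $\epsilon\in(0,1)$, put $A=8/\epsilon$, and let $I$ be the set of arms that are not $A$-regular. Shares increase with means, and an arm with a smaller share than a regular arm is itself regular. So every gap in $I$ is at most $\Delta^\circ=\min_{j\notin I}\Delta_j$.

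Applying the definition of regularity to the worst arm of $I$ gives $\sum_I\lambda_j<1/A$. Hence $R_n^*\ge n\Delta^\circ/2$. Since $\sum_jN_j=\sum_jn_j$, we also have
$$\sum_I|N_j-n_j|\le2n/A+\sum_{j\notin I}|N_j-n_j|.$$
Choose $\beta>0$ so that Theorem 1(I) gives relative error at most $\epsilon/4$ for $A$-regular arms of share at most $\beta$. There are two cases.

1. If $\max_j\lambda_j\le\beta$, the bounds above give $\mathbb E\sum_j|N_j-n_j|\le\epsilon n$ and $\mathbb E\sum_j\Delta_j|N_j-n_j|\le\epsilon R_n^*$.
2. Otherwise every arm is $(1/\beta)$-regular. By Theorem 1(I), there is $\alpha>0$ such that $\mathbb E|N_j-n_j|\le\epsilon n_j$ whenever $\lambda_j\le\alpha$.

**Part (I).** Eventually $\lambda_{(2)}\le\alpha$. In case 2, the error of the top arm is at most the sum of the other errors. So in both cases the total expected error is at most $2\epsilon n$.

**Part (II).** We use a local change of measure, in the spirit of Chen and Lu (2026). Suppose that $\lambda_{(2)}\ge c_0>0$ and that such vectors $\pi$ exist. All arms are $(1/c_0)$-regular. Choose $\alpha_0<c_0$ so that arms of share at most $\alpha_0$ have relative error at most $c_0$.

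These arms receive at most $(1-2c_0)(1+c_0)n\le(1-c_0)n$ pulls in expectation. There are at most $1/\alpha_0$ other arms, so one of them, say $i$, has $\pi_i\ge c_0\alpha_0-o(1)$. Some arm $k\ne i$ has $\lambda_k\ge c_0$. By (2), $\mu_k\ge M-C_0/\sqrt n\ge\mu_i-C_0/\sqrt n$, where $C_0$ depends only on $c_0$ and $v$.

Now lower $\mu_i$ by $b/\sqrt n$, for a fixed $b$. The likelihood ratio of the first $n$ entries of its tape has a bounded second moment. Therefore $N_i/n-\pi_i\to0$ in probability on the modified instances as well. But there $\Delta_i\ge(b-C_0)/\sqrt n$, and for large $b$ Lemma 4 gives $\mathbb EN_i/n\le c_0\alpha_0/2$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 3

Use the dichotomy of Appendix C. Case 1 is immediate. In case 2, the arms with $\lambda_j\le\alpha$ contribute at most $\epsilon R_n^*$ to $\mathbb E|R_n-R_n^*|$. For every other arm, (2) gives
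$$\frac{\Delta_j^2}{2v}\le d(\mu_j,M)\le\frac{\log(1/\alpha)}{n\alpha},$$
where the first step is Pinsker's inequality in the Beta version. Since $\sum_j|N_j-n_j|\le2n$, these arms contribute at most $C_\epsilon\sqrt n$. They contribute nothing if they are all optimal. ∎

## Appendix E. Proof of Theorem 4

**Part (II).** By (3), the instances are eventually admissible with $\kappa=1/4$. We have $n\,d(\mu_2,\mu_1)\sim\theta K\log K$, and $p(a)\sim2a^{-2}\log a$ as $a\to\infty$. Hence
$$1-\lambda_1=(K-1)\lambda_2(M)\le(K-1)\lambda_2(\mu_1)\to1/\theta.$$
Along any subsequence on which $\lambda_1$ stays bounded away from zero, (2) gives $M-\mu_1=O(n^{-1/2})=o(\Delta_0)$. The inequality is then an asymptotic equality.

For $\theta>1$, the display keeps $\lambda_1$ away from zero, so $1-\lambda_1\to1/\theta$. For $\theta\le1$, no such subsequence can exist, so $\lambda_1\to0$. The suboptimal shares are at most $1/(K-1)$, and Theorems 2(I) and 3 give the two limits.

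**Part (I).** Taking $\theta=1$ gives the lower bound. For the upper bound, write
$$\mathbb ER_n\le n\Delta_0/2+\sum_j(\Delta_j-\Delta_0/2)_+\,\mathbb EN_j.$$
Suppose $\Delta_j=u\Delta_0$ with $u\ge1/2$. By Lemma 4, uniformly in $u$, the $j$th summand is at most
$$(1+o(1))\frac{2v}{\Delta_0}\,\frac{u-1/2}{u^2}\log(u^2K\log K)\le(1+o(1))\frac{v\log K}{\Delta_0}.$$
Here we used that $(u-1/2)/u^2\le1/2$ and that $(u-1/2)u^{-2}\log u$ is bounded. Summing over arms gives $\mathbb ER_n\le(1+o(1))n\Delta_0$, and $n\Delta_0=\sqrt{2vKn\log K}$. ∎

## Appendix F. Proofs of the auxiliary lemmas

### F.1 Lemma 1

Condition on the tapes and the past, and abbreviate $G_k=G_{k,r_k(t)}(y)$. Arm $j$ is played with probability at least $G_j\prod_{k\ne j}(1-G_k)$. The round is $y$-low with probability $\prod_k(1-G_k)$, which is at most $1/G_j-1$ times the probability that $j$ is played. Sum over rounds, noting that each pull number is used at most once. ∎

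### F.2 Lemma 2

Work with a best arm. Write $\mu=\mu^*$, $\mu'=\mu-h/2$ and $S_s=X_1+\dots+X_s$.

*Step 1: a maximal inequality.* We claim that for $u<\mu'$,
$$\mathbb P(\hat\mu_r\le u\text{ for some }r\ge m)\le Ce^{-m\,d(u,\mu')}.\tag{17}$$
In the Gaussian version this holds for all $m>0$. In the Beta version it holds for $m\ge2/h$, and for all $m>0$ if the instance is admissible.

In the Gaussian version, put $w=(\mu'-u)/v$. If $\hat\mu_r\le u$, then $Y_{r-1}\le1-rvw$. At $s=r-1$, the logarithm of the supermartingale $\exp(-wY_s-svw^2/2)$ is then at least
$$r\,d(u,\mu')+vw^2/2-w\ge r\,d(u,\mu')-1/(2v).$$
Ville's inequality gives (17).

In the Beta version we may assume $u>0$, by continuity. Put $\psi(q)=1-q+qe^{-w}$, where $w>0$ is the Chernoff parameter for which $e^{wu}\psi(\mu')=e^{-d(u,\mu')}$. If $\hat\mu_r\le u$, then at $s=r-1$ the martingale $e^{-wS_s}\psi(\mu)^{-s}$ is at least
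$$e^{r\,d(u,\mu')}\,\psi(\mu')^r/\psi(\mu)^{r-1}.$$
The last ratio is always at least $1-\mu'$. It is at least $1$ when $r\ge2/h$, because then $r\mu'\le(r-1)\mu$, and $\log\psi$ is concave and decreasing with $\log\psi(0)=0$. Ville's inequality again gives (17).

Put $Z_r=\sqrt{2r}\,D(\hat\mu_r,\mu')$. In the stated ranges, (17) implies that for $z>0$,
$$\mathbb P(Z_r\ge z)\le Ce^{-z^2/2},\qquad\mathbb P\Big(\max_{m\le r\le2m}Z_r\ge z\Big)\le Ce^{-z^2/4}.\tag{18}$$
Since $\partial_yD\ge c$, we also have $\sqrt2\,T_r^+\le Z_r-a_r$, where $a_r=ch\sqrt r$.

*Step 2: early pulls in the Beta version.* We reproduce a bound of Agrawal and Goyal (2017). Let $F$ be the distribution function of $\mathrm{Bin}(r-1,y)$, so that $G_r(y)\ge(1-y)F(S_{r-1})$. The values $S_{r-1}>(r-1)y$ have $F\ge1/2$. They contribute at most $2/(1-y)\le2/h$ to $\mathbb E[1/G_r(y)]$.

For $k\le(r-1)y$, bound $F(k)$ below by its point mass at $k$. The likelihood ratio of $\mathrm{Bin}(r-1,\mu)$ to $\mathrm{Bin}(r-1,y)$ is at most $1$ at these $k$. It is geometric in $k$ with ratio $\mu(1-y)/(y(1-\mu))$, so its sum is at most $\mu(1-y)/h$. The case $\mu=1$ follows by continuity.

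Hence $\mathbb E[1/G_r(y)]\le3/h$. The pull numbers $r<2/h$ thus contribute at most $6/h^2$ in Lemma 1, and in the Beta version we omit them from Step 3.

*Step 3: part (a).* We truncate the posterior odds; for a related use of truncation, see Jin et al. (2022). Let $f=\Phi/\bar\Phi$. By (4), $1/G_r(y)-1\le f(Z_r-a_r)$. Mills' ratio gives $f'(z)\le Ce^{-z^2/2}$ for $z\le0$, and $f'(z)\le C(1+z)^2e^{z^2/2}$ for $z\ge0$. For $b\in[1,\infty]$, integrating against the first bound in (18) yields
$$\mathbb Ef(\min\{Z_r,b\}-a_r)\le Ce^{-a_r^2/4}+Ce^{-a_r^2/2}\int_0^b(1+z)^2e^{-a_rz}\,dz\le C\min\{b^3,a_r^{-3}\}.$$

Let $r_0=1/(h^2L)$. For $r\ge r_0$, take $b_r=\infty$. For $2^{-k-1}r_0\le r<2^{-k}r_0$ with $k\ge0$, take $b_r=2\sqrt{L+k}$. Let $E$ be the event that $Z_r\le b_r$ for all $r$ under consideration.

By (18), $\mathbb P(E^c)\le Ce^{-L}$. By Lemma 1,
$$\mathbb E[H(y)\mathbf 1_E]\le\frac6{h^2}+C\sum_{k\ge0}2^{-k}r_0(L+k)^{3/2}+C\sum_{r\ge r_0}a_r^{-3}\le\frac{C\sqrt L}{h^2}.$$

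*Step 4: part (b).* A $y$-low round requires $Z_r\ge a_r+\sqrt{2\log(n/r)}$ for some $r\le n$. Applying (18) on dyadic blocks bounds its probability by
$$C\sum_{k\ge0}e^{-ch^22^k}\sqrt{2^{k+1}/n}\le C/(h\sqrt n).\qquad∎$$

### F.3 Lemma 3

Put $\delta=D(\mu,y)$ and $w=(\log\ell)^2/\sqrt\ell$. Let $\Gamma$ be the event on which all of the following hold:

- $\xi_r\le\log\ell$ for $\lambda x\le r\le2x$;
- $\xi_r\le\frac14\sqrt{\log(x/r)}$ for $r<\lambda x$;
- $|Y_{r-1}-Y_{\lfloor x\rfloor}|\le\sqrt{wx}\,\log\ell$ for $|r-x|\le wx$.

The first range contains $O(\ell)$ dyadic blocks, and $\log(x/r)>\ell$ in the second. Thus (6) and the sub-Gaussian maximal inequality give
$$\mathbb P(\Gamma^c)\le C\ell e^{-c(\log\ell)^2}+Ce^{-c\ell}\le\ell^{-3}.$$
Define $\tau=(\tilde x-\varepsilon x)\mathbf 1_\Gamma$. On $\Gamma$, we have $|\tilde x-x|+\varepsilon x\le Cx\log\ell/\sqrt\ell<wx$. Since $\mathbb E\tilde x^2\le Cx^2$, part (a) follows from the Cauchy–Schwarz inequality.

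On $\Gamma$, for $|r-x|\le wx$, Taylor expansion of $D$ gives
$$T_r^\pm=\delta\sqrt r+\partial_uD(\mu,y)\frac{Y_{r-1}}{\sqrt r}+O\Big(\frac{(\log\ell)^2}{\sqrt x}\Big).$$
Now use $\delta\sqrt x=\sqrt\ell$, $x\ge c\ell$, the third condition of $\Gamma$ and the definition of $\tilde x$. This yields
$$T_r^\pm=\sqrt\ell+\sqrt\ell\,\frac{r-\tilde x}{2x}+O\big(\ell^{-1/4}(\log\ell)^2\big).\tag{19}$$
The error term is of smaller order than $\varepsilon\sqrt\ell=\ell^{-1/5}$.

*Part (b).* Call $r>\tau+2\varepsilon x$ *exceptional* if $T_r^-<\sqrt\ell+\ell^{-1/4}$. By (19), no $r\le(1+w)x$ is exceptional on $\Gamma$. For $r>(1+w)x$, we have $\delta\sqrt r-\sqrt\ell\ge(\log\ell)^2/3$. So by (5) and (6), the expected number of exceptional $r$ is at most
$$2x\,\mathbb P(\Gamma^c)+Cxe^{-c(\log\ell)^4}\le Cx/\ell^2.$$

Consider a non-exceptional $r>\tau+2\varepsilon x$. Under Algorithm 1, (4) gives $G_r(y)\le e^{-\ell-2\ell^{1/4}}\le\lambda/\ell^2$. Over $n$ rounds, such scores exceed $y$ at most $x/\ell^2$ times in expectation. Under Algorithm 2 they never do, because $r\ge x/\ell$ and $\sqrt{\ell+\log\ell}<\sqrt\ell+\ell^{-1/4}$.

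*Part (c).* If $1\le r\le\tau$, then $\Gamma$ holds. For $r\ge\lambda x$, we have
$$T_r^+\le\sqrt\ell-\ell^{-1/4}.$$
This follows from (19) when $r\ge(1-w)x$. For smaller $r$ it follows from (5), which gives $T_r^+\le\sqrt\ell(1-w/2)+\log\ell$. For $r<\lambda x$, (5) gives
$$T_r^+\le\sqrt{\ell\lambda}+\tfrac14\sqrt{\log(x/r)}\le\tfrac12\sqrt{\log(x/r)}.$$

Under Algorithm 1, these two bounds imply (c) by (4) and the inequality $\bar\Phi(\sqrt2z)\ge ce^{-z^2}/z$ for $z\ge1$. Under Algorithm 2, both bounds are below $\sqrt{\log(n/r)}$ because $r\le2x$, so $G_r(y)=1$. ∎

### F.4 Lemma 4

Put $\eta=L^{-1/6}$, $y=\mu^*-\eta\Delta_j$ and $\delta=(1-\eta)\Delta_j/\sqrt{2v}$. On any instance, (4) and the bound $d(u,y)\ge(y-u)^2/(2v)$ give
$$G_{j,r}(y)\le\exp\big(-(\delta\sqrt r-\xi_r)_+^2\big),$$
where the constant in $\xi_r$ now depends only on $v$.

Consider the pulls of arm $j$ won with a score above $y$. Those with $G_{j,r}(y)\le e^{-L}$ have expected number at most $ne^{-L}=2v/\Delta_j^2$. By (6), the expected number of $r$ with $G_{j,r}(y)>e^{-L}$ is at most $(L+C\sqrt L)/\delta^2$.

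All other pulls of arm $j$ occur in $y$-low rounds, and Lemma 2(a) gives
$$\mathbb EH(y)\le Cne^{-L}+C\sqrt L/(\eta\Delta_j)^2.$$
Adding the three bounds proves the lemma. ∎
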